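# A Short Proof of Exponential Concentration for Truncated Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) estimates an expectation under a target distribution by reweighting samples from a nominal one. Liang, Jiang, and Fu (2025) proved that truncating the likelihood ratio (LR) at a suitable boundary gives *exponential* concentration, and they found the boundary that minimizes their bound. For bounded outputs, their proof combines a bias estimate, a variance estimate, and Bernstein's inequality. We replace all three by one pointwise inequality of Catoni's type, followed by Markov's inequality. This proves their theorem for the same estimator, boundary, and assumptions, with a strictly smaller constant. We also give short proofs of their bounds for arbitrary boundaries and for unbounded outputs.

## 1. Introduction

Importance sampling allows data generated under one distribution to be reused for another. Let $l$ be the likelihood ratio of the target distribution to the nominal one. The target mean of an output $h$ is then $\bar h=\mathbb E[h(\tilde X)l(\tilde X)]$, where $\tilde X$ is a nominal sample. Rare large values of $l$ make the corresponding sample average unreliable. Ionides (2008) therefore proposed replacing $l$ by $\min\{l,\tau\}$ for a *truncation boundary* $\tau$.

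The work closest to this paper is Liang, Jiang, and Fu (2025), hereafter LJF, who call the result the TruLR estimator. Suppose that $|h|\le1$ and $I=\mathbb E[l(\tilde X)^\alpha]<\infty$ for some $\alpha\in(1,2]$. Their main theorem (Theorem 2) gives an explicit boundary $\tau^*$ and constant $C_1^*$ such that, with probability at least $1-\delta$, the error from $n$ samples is at most
$$C_1^*\,I^{1/\alpha}\left(\frac{\ln(2/\delta)}{n}\right)^{1-1/\alpha}.$$
Their Theorem 4 is the counterpart for unbounded outputs. The two results come from optimizing their Theorems 1 and 3, which cover arbitrary boundaries.

LJF center the estimator at its own mean, so they must control both the fluctuation around that mean and the bias. We avoid this decomposition by using
$$e^{u\min\{w,1\}}\le 1+uw+w^\alpha,\qquad |u|\le1,\quad w\ge0. \tag{1}$$
The weight is truncated on the left but not on the right. With $u=\pm h$ and $w=l/\tau$, the linear term therefore has expectation exactly $\pm\bar h/\tau$. Markov's inequality then bounds the error by $I\tau^{1-\alpha}+\tau\ln(2/\delta)/n$, which at $\tau^*$ is smaller than the LJF bound.

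The contributions are as follows.

- We prove the main theorem from (1), without a bias estimate, a variance estimate, or Bernstein's inequality. The constant improves for every $\alpha$.
- We recover the LJF bound for every boundary by inserting parameters into (1).
- We prove the two $p$-norm theorems. Here the ingredients are those of LJF, namely Hölder's inequality and a Chernoff bound, and the gain is in length only. We correct one endpoint in their statement and add an explicit alternative to their sample-size condition.

Section 2 discusses earlier proofs, and Section 3 sets up the notation. Section 4 proves Theorems 1–4, numbered as in LJF. Section 5 compares constants, and Section 6 closes the paper. The propositions of LJF on the untruncated estimator are separate results, which we neither use nor reprove.

## 2. Literature Review

Two lines of work are relevant. The first bounds the bias caused by truncation and applies Bernstein's inequality to the truncated variables. Bubeck et al. (2013) analyzed the truncated mean in this way. Papini et al. (2019) did so for truncated importance weights, and Metelli et al. (2021) treated smoothly shrunk weights. LJF follow Papini et al. and optimize the boundary. Theirs is the only earlier proof of the optimized theorem that we know.

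The second line begins with Catoni (2012), who used functions $\psi$ satisfying $e^{\pm\psi(z)}\le1\pm z+z^2/2$. Minsker (2018, Section 3.4) and Chen et al. (2021) gave versions for moments of order $\alpha\le2$. The idea of bounding the exponential of a truncated variable by an expression in the untruncated one belongs to this literature. In particular, the case $u=\pm1$ of (1) is an inequality for Huber's score function that we recall from the analysis of Sun et al. (2020).

Related arguments appear in off-policy learning with rewards of one sign (Gabbianelli et al. 2024, Sakhi et al. 2024, Ryu et al. 2025). For example, Sakhi et al. obtain one-sided empirical bounds that cover truncation, and a two-sided bound for a logarithmically smoothed estimator. What we add is that Catoni's method applies to the TruLR estimator itself, where only one factor of the signed product $hl$ is truncated, and that it yields the LJF theorem with its constants.

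## 3. The Likelihood Ratio (LR) Setting

Let $\mathbb P_\theta\ll\mathbb P_{\theta_0}$ and $l=d\mathbb P_\theta/d\mathbb P_{\theta_0}$. Let $\tilde X,\tilde X_1,\dots,\tilde X_n$ be independent with law $\mathbb P_{\theta_0}$. All expectations and norms are taken under this law, and we abbreviate $h(\tilde X)$ to $h$. Write
$$I=I_\alpha(\mathbb P_\theta\|\mathbb P_{\theta_0})=\mathbb E[l(\tilde X)^\alpha],\qquad \bar h=\mathbb E[h\,l(\tilde X)],\qquad \varepsilon=\frac{\ln(2/\delta)}{n},\quad\delta\in(0,1).$$
The TruLR estimator and its error are
$$\bar h_n^{\rm TruLR}=\frac1n\sum_{i=1}^n h(\tilde X_i)\min\{l(\tilde X_i),\tau\},\qquad \Delta_n=|\bar h_n^{\rm TruLR}-\bar h|.$$

Fix $p\in(2,\infty]$, with $1/\infty=0$. We assume $\|h\|_p>0$, since otherwise $\Delta_n=0$ almost surely. As in LJF, write an arbitrary boundary as
$$\tau=x^{2/\alpha}(I/\varepsilon)^{1/\alpha},\qquad x>0. \tag{2}$$
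Set
$$W=l(\tilde X)/\tau,\qquad M=\min\{W,1\},\qquad Y=\tau hM,\qquad q=\mathbb E[W^\alpha]=\varepsilon/x^2.$$
The estimator averages $n$ independent copies of $Y$, and $\bar h=\tau\mathbb E[hW]$. We measure errors in units of
$$A=\tau\|h\|_p\,q^{1-1/p}=R\,x^{k-2}, \tag{3}$$
where
$$R=\|h\|_p\,I^{1/\alpha}\varepsilon^{1-1/\alpha-1/p},\qquad k=\frac2\alpha+\frac2p.$$

The only probabilistic tool is the usual exponential form of Markov's inequality.

**Lemma 1.** *If $\lambda>0$ and $\mathbb E[e^{\pm\lambda Y}]\le e^{\lambda(\pm\bar h+b)}$ for both signs, then $\Pr(\Delta_n\le b+\varepsilon/\lambda)\ge1-\delta$.*

*Proof.* By independence and Markov's inequality, each of the two events $\pm(\bar h_n^{\rm TruLR}-\bar h)>b+\varepsilon/\lambda$ has probability at most $e^{-n\lambda b-n\varepsilon}e^{n\lambda b}=\delta/2$. $\square$

## 4. Truncation-Boundary Likelihood Ratio (TruLR) Method

### 4.1. Concentration and Optimal Boundary under the $\infty$-Norm

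In this subsection $p=\infty$ and $\alpha\in(1,2]$. Inequality (1) is the case $s=a=1$ of the next lemma, where the hypothesis reads $e\le3$.

**Lemma 2.** *Let $s>0$ and $a\ge1$ satisfy $e^s\le1+s+as$. For $|u|\le1$ and $w\ge0$,*
$$e^{su\min\{w,1\}}\le1+s(uw+aw^\alpha).$$

*Proof.* If $w\le1$, then $|uw|^j\le w^\alpha$ for all $j\ge2$, so the exponential series gives
$$e^{suw}-1-suw\le(e^s-1-s)w^\alpha\le asw^\alpha.$$
Beyond $w=1$ the left side of the claim is constant. The right side increases there, since its derivative is $s(u+a\alpha w^{\alpha-1})>0$. $\square$

**Theorem 1.** *Suppose $\|h\|_\infty<\infty$ and $I<\infty$. For every $n\ge1$, $\delta\in(0,1)$, and $\tau>0$, each of the following holds with probability at least $1-\delta$:*
$$\Delta_n\le A(1+x^2)=\|h\|_\infty\left(\tau^{1-\alpha}I+\tau\varepsilon\right), \tag{4}$$
$$\Delta_n\le A\Big(1+\sqrt2\,x+\frac{x^2}3\Big)=\|h\|_\infty\Big(\tau^{1-\alpha}I+\sqrt{2\tau^{2-\alpha}I\varepsilon}+\frac{\tau\varepsilon}3\Big). \tag{5}$$

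*Proof.* Apply Lemma 2 with $u=\pm h/\|h\|_\infty$ and $w=W$, and put $\lambda=s/(\tau\|h\|_\infty)$. Since $sq=\lambda A$, taking expectations gives
$$\mathbb E[e^{\pm\lambda Y}]\le1+\lambda(\pm\bar h+aA)\le e^{\lambda(\pm\bar h+aA)}.$$
By Lemma 1, $\Delta_n\le A(a+x^2/s)$ with probability at least $1-\delta$. The choice $s=a=1$ proves (4).

For (5), take $a=1+x/\sqrt2$ and $1/s=1/3+1/(2a)$. This pair is allowed because $j!\ge2\cdot3^{j-2}$ for $j\ge2$, so
$$e^s-1-s\le\frac{s^2}{2(1-s/3)}=as.$$
Finally, $a+x^2/s=a+x^2/(2a)+x^2/3\le1+\sqrt2\,x+x^2/3$. $\square$

Bound (5) is Theorem 1 of LJF. The factorial estimate used for it is the familiar one from the proof of Bernstein's inequality (Boucheron et al. 2013). The probability bound in the main theorem, which comes next, needs only (4).

**Theorem 2.** *Under the assumptions of Theorem 1, the right side of (5) is uniquely minimized by the boundary $\tau^*$ given by (2) with*
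$$x^*=\frac32\left(\sqrt2\Big(\frac\alpha2-1\Big)+\sqrt{2\Big(\frac\alpha2-1\Big)^2+\frac43(\alpha-1)}\right).$$
*At this boundary,*
$$\Pr\left(\Delta_n\le C_1^*\,\|h\|_\infty\,I^{1/\alpha}\varepsilon^{1-1/\alpha}\right)\ge1-\delta,$$
*where $C_1^*=\sqrt2(x^*)^{2/\alpha-1}+\frac13(x^*)^{2/\alpha}+(x^*)^{2/\alpha-2}$. The same holds with the strictly smaller constant $C_1=(x^*)^{2/\alpha}+(x^*)^{2/\alpha-2}$.*

*Proof.* By (3), the right side of (5) is $Rx^{2/\alpha-2}(1+\sqrt2x+x^2/3)$. Its derivative has the sign of
$$\frac{x^2}{3}+\sqrt2\Big(1-\frac\alpha2\Big)x-(\alpha-1).$$
This expression is negative at $0$, strictly increasing for $x>0$, and zero at $x^*$. Hence $x^*$ is the unique minimizer, and $(x^*)^2\le3(\alpha-1)\le3$.

At $x^*$, bound (4) equals $C_1R$. Since $\frac23x^*\le2/\sqrt3<\sqrt2$, we have $C_1<C_1^*$. $\square$

Other choices of $x$ in (4) give simple boundaries.

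**Corollary 1.** *Under the same assumptions, $\Pr(\Delta_n\le CR)\ge1-\delta$ holds with*

- *$C=2$ for $\tau=(I/\varepsilon)^{1/\alpha}$;*
- *$C=\alpha(\alpha-1)^{1/\alpha-1}$ for $\tau=((\alpha-1)I/\varepsilon)^{1/\alpha}$.*

For the first boundary, Corollary 1 of LJF has the constant $\sqrt2+4/3$, as in Papini et al. (2019). The second boundary minimizes (4).

### 4.2. Concentration and Optimal Boundary under the $p$-Norm

Now let $2<p<\infty$, $p/(p-1)<\alpha<2p/(p-2)$, and $I<\infty$. LJF impose the following condition.

**Assumption 1.** $\mathbb E[e^{\lambda h}]<\infty$ for all $\lambda$ in a neighborhood of zero.

Put $\gamma=\alpha(1-1/p)$. The range of $\alpha$ means that $\gamma>1$ and $\alpha(1-2/p)<2$. Thus $W-M\le W^\gamma/\gamma$ by Bernoulli's inequality, and $M^2\le W^{\alpha(1-2/p)}$. For any $f$ with $\|f\|_p<\infty$, Hölder's inequality gives
$$|\mathbb E[Y]-\bar h|\le\frac\tau\gamma\,\mathbb E[|h|W^\gamma]\le\frac A\gamma,\qquad \mathbb E[f^2M^2]\le\|f\|_p^2\,q^{1-2/p}. \tag{6}$$

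**Theorem 3.** *Under Assumption 1, for every $\sigma^2>\operatorname{Var}(Y)$ there is a finite $\Lambda\ge0$ such that*
$$\mathbb E\big[e^{\lambda(Y-\mathbb E[Y])}\big]\le e^{\lambda^2\sigma^2/2}\quad\text{for all }|\lambda|\le1/\Lambda. \tag{7}$$
*For any $\sigma^2\ge\operatorname{Var}(Y)$ and $\Lambda\ge0$ satisfying (7),*
$$\Pr\left(\Delta_n\le\max\big\{\sqrt{2\sigma^2\varepsilon},\,2\Lambda\varepsilon\big\}+\|h\|_p\,\tau^{1-\alpha+\alpha/p}I^{1-1/p}\right)\ge1-\delta. \tag{8}$$

*Proof.* Since $|Y|\le\tau|h|$, the logarithm of the left side of (7) is finite near zero and equals $\lambda^2\operatorname{Var}(Y)/2+o(\lambda^2)$. This proves the first claim.

The bound in (8) is $t+A$, where $t$ denotes the maximum. If $t=0$, then $Y$ is constant and (6) suffices. Otherwise take $\lambda=2\varepsilon/t\le1/\Lambda$. By (6) and (7), Lemma 1 applies with $b=A+\lambda\sigma^2/2$, and
$$b+\varepsilon/\lambda=A+\sigma^2\varepsilon/t+t/2\le A+t.\qquad\square$$

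**Remark 1.** LJF also assert that $\Lambda$ exists when $\sigma^2=\operatorname{Var}(Y)$. This endpoint can fail; see Appendix B.

For the optimization, LJF take
$$\sigma^2=\|h\|_p^2\,\tau^{2-\alpha+2\alpha/p}I^{1-2/p}=A^2/q, \tag{9}$$
which is at least $\mathbb E[Y^2]$ by (6).

**Theorem 4.** *Suppose Assumption 1 holds, let $\sigma^2$ be given by (9), and let $\tau^*$ be given by (2) with*
$$x^*=\frac{\alpha-1-\alpha/p}{\sqrt2\,(1-\alpha/2+\alpha/p)}.$$
*If (7) holds at $\tau^*$ with $n\ge(2\Lambda^2/\sigma^2)\ln(2/\delta)$, then $\tau^*$ uniquely minimizes the bound in (8), and*
$$\Pr\left(\Delta_n\le C_2^*\,\|h\|_p\,I^{1/\alpha}\varepsilon^{1-1/\alpha-1/p}\right)\ge1-\delta, \tag{10}$$
*where $C_2^*=\sqrt2(x^*)^{k-1}+(x^*)^{k-2}$.*

*Proof.* We have $\sqrt{2\sigma^2\varepsilon}=\sqrt2xA$. The bound in (8) is therefore at least $Rx^{k-2}(1+\sqrt2x)$, with equality under the condition on $n$. The derivative of this function has the sign of $\sqrt2(k-1)x-(2-k)$. Since $1<k<2$, that sign changes once, from negative to positive, at $x^*$. $\square$

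Taking $x=1$ instead, with the condition on $n$ imposed at that boundary, gives the constant $\sqrt2+1$ of Corollary 2 in LJF.

The condition on $n$ is implicit, because $\sigma$ and $\Lambda$ depend on $n$ through $\tau^*$. The following alternative does not involve the target distribution. It is not needed for Theorems 1–4, and its proof is in Appendix A.

**Proposition 1.** *Suppose Assumption 1 holds, and put $t=\sqrt2\,(x^*)^{1-2/p}\varepsilon^{1/p}/\|h\|_p$. Then (10) holds at $\tau^*$ whenever*
$$\big\|he^{t|h|/2}\big\|_p^2\le\frac{2p+\alpha}{\alpha(p-1)}\,\|h\|_p^2. \tag{11}$$
*In particular, it holds for $n\ge N\ln(2/\delta)$, where $N$ depends only on $\alpha$, $p$, and the nominal law of $h$.*

## 5. Numerical Comparison

The table evaluates the $\infty$-norm constants from Theorem 2 and Corollary 1. Each entry multiplies $\|h\|_\infty I^{1/\alpha}\varepsilon^{1-1/\alpha}$.

| $\alpha$ | LJF constant $C_1^*$ at $\tau^*$ | $C_1$ at the same $\tau^*$ | Second boundary of Corollary 1 |
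|---|---|---|---|
| 1.2 | 2.17 | 1.63 | 1.57 |
| 1.5 | 2.72 | 1.90 | 1.89 |
| 2.0 | 2.57 | 2.31 | 2.00 |

We do not claim that these constants are the best possible.

## 6. Concluding Remarks

For bounded outputs, exponential concentration of the TruLR estimator follows from inequality (1) and Markov's inequality. Keeping the untruncated weight on the right of (1) centers the argument at the target value, so the mean and variance of the estimator never enter. For unbounded outputs a bias estimate is still used, but a single choice of the Chernoff parameter and one first derivative complete the proof.

## Appendix A. Proof of Proposition 1

Write $x=x^*$, so that $t=\sqrt2xq^{1/p}/\|h\|_p$. Put $\lambda=t/\tau$ and $\rho=\|he^{t|h|/2}\|_p^2/\|h\|_p^2$. Apply $e^z\le1+z+z^2e^{|z|}/2$ to $z=\pm thM$, and use (6) with $f=he^{t|h|/2}$. This gives
$$\mathbb E[e^{\pm\lambda Y}]\le1+\lambda\Big(\pm\bar h+\frac A\gamma+\frac{\rho xA}{\sqrt2}\Big).$$
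Since $\varepsilon/\lambda=xA/\sqrt2$, Lemma 1 shows that, with probability at least $1-\delta$,
$$\Delta_n\le A\Big(\frac1\gamma+\frac{(1+\rho)x}{\sqrt2}\Big).$$
This is at most $A(1+\sqrt2x)=C_2^*R$ exactly when
$$\rho\le1+\frac{\sqrt2\,(1-1/\gamma)}{x}=\frac{2p+\alpha}{\alpha(p-1)},$$
which is (11). The right side exceeds $1$. As $\varepsilon\to0$ we have $t\to0$, and $\rho\to1$ by Assumption 1 and dominated convergence. This proves the last claim. $\square$

## Appendix B. Discussion of the Conditions in Section 4.2

Let $l\equiv1$, and let $h$ be exponentially distributed with mean $1$.

For $\tau\ge1$ we have $Y=h$ and $\operatorname{Var}(Y)=1$, while
$$\ln\mathbb E[e^{\lambda(Y-1)}]=-\lambda-\ln(1-\lambda)>\lambda^2/2,\qquad 0<\lambda<1.$$
Thus no finite $\Lambda$ satisfies (7) with $\sigma^2=\operatorname{Var}(Y)$.

The same example shows that (10) needs a condition linking $n$ and $\delta$. Take $n=1$, let $L=\ln(2/\delta)\to\infty$, and set $\tau=cL^{-1/\alpha}$ for a fixed $c>0$. For large $L$ the estimator is $\tau h$. For any fixed $C$, its error exceeds $CL^{1-1/\alpha-1/p}$ once $h$ passes a threshold of order $L^{1-1/p}$. This has probability $\exp(-O(L^{1-1/p}))$, which eventually exceeds $\delta=2e^{-L}$. Proposition 6 of LJF, a variant under Bernstein's moment condition, therefore also needs a sample-size restriction.
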